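\documentclass[12pt]{article}

\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\dom}{\sqsubseteq}

\title{Affine optimality of the Gaussian comparison\\
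for symmetric convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The $MM^*$ estimate in isotropic position rests on a comparison between
the expected norms of log-concave and Gaussian vectors, which loses a
factor $\sqrt{\log n}$ on each side. For symmetric vectors with
independent coordinates, a better choice of Gaussian covariance reduces
the total loss to $\sqrt{\log n}$. We show that no such improvement holds
for symmetric convex bodies. We construct an origin-symmetric isotropic
body in $\R^n$, within a constant factor of the cube, for which the loss
is at least
$$
  c\log n
$$
for every Gaussian covariance, and even for every linear image of an
unconditional log-concave vector in $\R^n$. The construction penalizes
large coordinates at many scales while keeping exponential tails along
Hadamard bases. It also shows that, for $p\geq2$, the largest Banach-Mazur
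distance from an $L_p$-centroid body to the Euclidean ball has order
$\min\{p,\sqrt n\}$.
\end{abstract}

\section{Introduction}

Let $n\geq2$. For a convex body $K\subset\R^n$ we write $X_K$ for a uniform
random point of $K$, and $h_K$ for its support function. A random vector is
isotropic if it has mean zero and identity covariance, and $K$ is
isotropic if $X_K$ is. A random vector is unconditional if its law is
invariant under changes of sign of the coordinates. Log-concave vectors
are assumed to have a density. If the origin is interior to $K$, we denote
the gauge of $K$ by $\norm{\cdot}_K$ and put
\[
  M(K)=\E\norm{\Theta}_K,\qquad M^*(K)=\E h_K(\Theta),\qquad
  J(K)=M(K)M^*(K),
\]
with $\Theta$ uniform on the unit sphere. Three model vectors with
independent coordinates will be used: the standard Gaussian vector $G$, the
vector $\eps$ of random signs, and the isotropic vector $\cE$ with
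two-sided exponential coordinates.

Bizeul~\cite{Bizeul} proved that $J(K)\lesssim\log n$ in isotropic
position. Two inequalities lie behind this result. The first states that,
for every isotropic log-concave $X$ and every gauge,
\begin{equation}\label{eq_comp}
  \frac{\E\norm{G}}{C\sqrt{\log n}}\leq\E\norm{X}
  \leq C\sqrt{\log n}\,\E\norm{G}.
\end{equation}
It combines theorems of Eldan and Lehec~\cite{EL} and of Bizeul and
Klartag~\cite{BK} with the third-moment bound of~\cite{CK,Letwin}; see
\cite[Theorem~1.2]{Bizeul}. The second is the heat-flow inequality
\cite[Theorem~1.3]{Bizeul}: for every centered convex body,
\begin{equation}\label{eq_heat}
  \left(\E h_K(G)\right)^2\leq2n\,\E h_K(X_K).
\end{equation}

Since \eqref{eq_heat} holds in every linear position, it is natural to
optimize the position in~\eqref{eq_comp}. Write $X\dom Y$ if
$\E\norm X\leq\E\norm Y$ for every gauge. For symmetric vectors it is
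equivalent to test all norms, or all seminorms. In analogy with the
Banach-Mazur distance, set
\[
  d(X,Y)=\inf\left\{\lambda\geq1:\ TY\dom X\dom\lambda TY
  \text{ for some }T\in GL_n\right\}.
\]
Then \eqref{eq_comp} gives $d(X,G)\lesssim\log n$ for all centered
log-concave $X$. If $G\dom X_K\dom\lambda G$, then $\E\norm G_K\leq1$, and
$\E h_K(G)\leq2n\lambda$ by~\eqref{eq_heat}. Hence every centered convex
body satisfies
\begin{equation}\label{eq_Jd}
  \inf_{T\in GL_n}J(TK)\lesssim d(X_K,G).
\end{equation}

For the simplex, the left-hand side has order $\log n$~\cite{BLPS}. For
origin-symmetric bodies, it has been conjectured to be
$O(\sqrt{\log n})$; see \cite[Conjecture~1.8]{Bizeul}. Bizeul observed that
the isotropic position does not achieve this bound, as the product of a
cube and a cross-polytope shows. For that product, however, $d(X_K,G)$ is
only of order $\sqrt{\log n}$, because the two factors can be rescaled
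separately. One may therefore hope that $d(X_K,G)\lesssim\sqrt{\log n}$ for
all symmetric bodies, which by~\eqref{eq_Jd} would imply the conjecture.

Our main result shows that this fails by the largest possible margin. It
fails even if the Gaussian is replaced by random signs in the lower bound
and by exponential variables in the upper bound.

\begin{theorem}\label{thm_main}
For every $n\geq2$ there is an origin-symmetric isotropic convex body
$K\subset\R^n$, with $cB_\infty^n\subset K\subset CB_\infty^n$, which has
the following property. If an $n\times n$ matrix $T$ and a number
$\lambda>0$ satisfy
\begin{equation}\label{eq_sandwich}
  T\eps\dom X_K\dom\lambda T\cE,
\end{equation}
then $\lambda\geq c\log n$. Here $c,C>0$ are universal constants.
\end{theorem}

The form of \eqref{eq_sandwich} comes from the unconditional case. Every
isotropic unconditional log-concave vector $Y$ satisfies
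\begin{equation}\label{eq_latala}
  c\,\eps\dom Y\dom C\cE.
\end{equation}
The left side is Jensen's inequality, and the right side is a theorem of
Lata\l a~\cite{Latala}, based on the work of Bobkov and Nazarov~\cite{BN}.
Any unconditional log-concave vector becomes isotropic after a diagonal
scaling, so Theorem~\ref{thm_main} has the following consequence.

\begin{corollary}\label{cor_affine}
The body $K$ of Theorem~\ref{thm_main} satisfies $d(X_K,Y)\geq c\log n$ for
every unconditional log-concave vector $Y$ in $\R^n$. In particular,
\[
  \sup_K d(X_K,G)\simeq\log n,
\]
where the supremum is taken over origin-symmetric convex bodies in $\R^n$.
\end{corollary}

Thus \eqref{eq_comp} is affine optimal in the symmetric class, and no
unconditional log-concave model, in any basis, does better than the
Gaussian in the worst case. To our knowledge, the best previous lower bound
for the supremum was the order $\sqrt{\log n}$ given by the cube. Each side
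of~\eqref{eq_comp} was known to be sharp in isotropic position, and
Brazitikos~\cite{Brazitikos} recently found the sharp form
of~\eqref{eq_comp} for normalized sums of independent vectors. These
statements fix the covariance of the Gaussian, whereas here it may be
adapted to the body.

The example does not contradict the symmetric $MM^*$ conjecture. Being
isomorphic to the cube, it has $J(K)\simeq\sqrt{\log n}$. It shows that the
conjecture does not follow from a comparison valid for all norms through
\eqref{eq_Jd}, whichever position is used.

The main ingredient is a body which behaves like a cube in some bases and
like a cross-polytope in others. Call two orthonormal bases of $\R^n$
unbiased if all inner products between them equal $\pm n^{-1/2}$.

\begin{theorem}\label{thm_body}
Let $n=4^m$ with $m\geq2$. There are pairwise unbiased orthonormal bases
$\cB_0,\cB_1,\cB_2,\cB_3$ of $\R^n$, the first being the standard basis,
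and an origin-symmetric isotropic convex body $K$ with an irreducible group
of symmetries, such that:
\begin{enumerate}[(i)]
\item $cB_\infty^n\subset K\subset CB_\infty^n$, and
$\Prob\left(\max_{a\in\cB_1}|\ip{X_K}{a}|>C\right)\leq4n^{-2}$.
\item For every $u\in\cB_2\cup\cB_3$ and $0\leq t\leq c\sqrt n$,
\[
  \Prob\left(\ip{X_K}{u}\geq t\right)\geq ce^{-Ct}.
\]
\item For every seminorm and every $I\subset\cB_2\cup\cB_3$ with at least
four elements,
\[
  \E\norm{X_K}\geq c\,\log|I|\min_{u\neq u'\in I}\norm{u-u'}.
\]
\end{enumerate}
\end{theorem}

The range in (ii) is the largest one compatible with (i). The two
requirements work against each other. Confining an exponential vector to a
rotated cube creates a Gaussian factor in its tails, and restoring the
tails lets some coordinates escape from the cube. We alternate the two
corrections on rarer and rarer events, so that their total cost is bounded.
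In spirit, this is the iteration of de Leeuw, Kahane and
Katznelson~\cite{LKK}.

The same body determines how far centroid bodies can be from ellipsoids.
Recall that $Z_p(K)$ is the body with support function
$\theta\mapsto(\E|\ip{X_K}{\theta}|^p)^{1/p}$. Borell's lemma and John's
theorem bound its Banach-Mazur distance to the ball by
$C\min\{p,\sqrt n\}$.

\begin{corollary}\label{cor_centroid}
For all $n\geq2$ and $2\leq p<\infty$,
\[
  \sup_K d_{BM}\left(Z_p(K),B_2^n\right)\simeq\min\{p,\sqrt n\},
\]
where the supremum is taken over origin-symmetric convex bodies in $\R^n$.
\end{corollary}

In particular, $Z_p(K)$ can be at the maximal distance from the ball, up to
a constant, already for $p=\sqrt n$.

\paragraph{Comparison with the classical examples.}
Neither phenomenon can be seen on the usual test cases, for which both
bounds improve to their square roots.

\begin{proposition}\label{prop_classical}
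\begin{enumerate}[(a)]
\item If $X$ is a symmetric log-concave vector in $\R^n$ with independent
coordinates, then $d(X,G)\lesssim\sqrt{\log n}$.
\item If $K$ is unconditional and $p\geq2$, then
$d_{BM}(Z_p(K),B_2^n)\lesssim\sqrt p$.
\end{enumerate}
\end{proposition}

Section~\ref{sec_main} contains the construction and the proofs of the
statements above. Appendix~\ref{sec_app} adapts an argument of Barthe and
Klartag to obtain the moment estimates that the construction needs.

\paragraph{Notation.}
The letters $c,C,C_0,\ldots$ stand for positive universal constants, which
may differ between occurrences. The symbols $\lesssim$ and $\simeq$ denote
inequality and equivalence up to such constants. We use $|\cdot|$ for the
Euclidean norm and for cardinality, $B_p^n$ for the unit ball of
$\ell_p^n$, and $\norm{\xi}_{L^q}$ for $(\E|\xi|^q)^{1/q}$. Soft
thresholding at level $r$ is the map
$\Lambda_r(t)=\operatorname{sgn}(t)(|t|-r)_+$. It acts on vectors
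coordinate by coordinate.

\section{The construction and its applications}\label{sec_main}

We begin with the bases, which are classical~\cite{CCKS}. Let $n=4^m$,
$m\geq2$. Index the coordinates of $\R^n$ by $\mathbb F\times\mathbb F$,
where $\mathbb F$ is the field with $2^m$ elements, and let
$\operatorname{tr}:\mathbb F\to\mathbb F_2$ be the trace. For
$\gamma\in\mathbb F$, the vectors
\[
  u_{\gamma,w}(z)=n^{-1/2}
  (-1)^{\operatorname{tr}(\gamma z_1z_2+w_1z_1+w_2z_2)},
  \qquad w\in\mathbb F\times\mathbb F,
\]
form an orthonormal basis, unbiased with the standard basis $\cB_0$.
Summing first over $z_1$ shows that distinct values of $\gamma$ give
unbiased bases. Three distinct values define $\cB_1,\cB_2,\cB_3$.

Let $\cG$ be the orthogonal group generated by the translations of
$\mathbb F\times\mathbb F$ and the multiplications by its characters. Up to
signs, $\cG$ permutes each of the four bases transitively. A matrix
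commuting with the multiplications is diagonal, and it is scalar if it also
commutes with the translations. Hence $\cG$ is irreducible, and
$\cG$-invariant centered vectors have scalar covariance.

\subsection{A multiscale penalization argument}

The heart of the paper is the following statement.

\begin{proposition}\label{prop_key}
Let $\cB$ be $\cB_2$ or $\cB_3$. There is an even, $\cG$-invariant, convex
function $V:\R^n\to\R$ such that $|\ip{\nabla V}{u}|\leq2$ everywhere for
all $u\in\cB$, and such that the vector $X$ with density proportional to
$e^{-V}$ satisfies
\[
  \Prob\left(|\ip Xa|>C\right)\leq n^{-3}
  \qquad\text{for all }a\in\cB_0\cup\cB_1.
\]
\end{proposition}

In this subsection we use the coordinates given by $\cB$. The elements of
$\cB_0$ and $\cB_1$ are then the rows of two orthogonal matrices $A_0$ and
$A_1$, and all entries of $A_0$, $A_1$ and $A_0A_1^\top$ equal
$\pm n^{-1/2}$. We shall perturb the potential
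\[
  V_0(x)=\sum_{j=1}^n\sqrt{1+x_j^2}.
\]
The next lemma is proved in Appendix~\ref{sec_app}. It is important that
its constants do not depend on the perturbation. We fix $q=100$.

\begin{lemma}\label{lem_odd}
Let $W:\R^n\to\R$ be even and convex, and let $X$ have density
proportional to $e^{-V_0-W}$.
\begin{enumerate}[(a)]
\item $\Cov(X)\preceq C\Id$.
\item If $f$ is $1$-Lipschitz, then
$\norm{f(X)-\E f(X)}_{L^q}\leq C\sqrt{\log n}$.
\item Let $F:\R^n\to\R^n$ be odd and Lipschitz. Suppose that, for almost
every $x$, all rows and columns of $DF(x)$ have Euclidean norm at most
$g(x)$. Then
\[
  \frac1n\sum_{i=1}^n\E F_i(X)^q\leq C\left(\E g(X)^{2q}\right)^{1/2}.
\]
\end{enumerate}
\end{lemma}

Let $b\geq8$ be a large universal constant, chosen below. No constant $C$
in the definition of the potential or in Lemma~\ref{lem_boot} depends on
$b$. Put $b_1=b$, $b_{k+1}=b_k^2$, and
\[
  \eta_k=b_k^{-1},\qquad M_k=b_k^4,\qquad \delta_k=b_k^{-16}.
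\]
Let $\ell\geq0$ be the number of indices $k$ with $b_k^{17}\leq n^{1/3}$.
Then $\delta_{\ell+1}\leq n^{-1/4}$. The thresholds depend on an auxiliary
parameter $t\in[0,1]$:
\[
  r_k=b^{16}+4\sum_{l<k}\eta_l+t\,b_k^{16}.
\]
Note that $r_k+4\eta_k\leq r_{k+1}$ and $r_k\leq3b_k^{16}$, and that
$r_k\leq b^{16}+1$ when $t=0$. For $\alpha\in\{0,1\}$ define a penalty and
its Lipschitz regularization by
\[
  \Phi_{k,\alpha}(x)=\frac{M_k}2\left|\Lambda_{r_k}(A_\alpha x)\right|^2,
  \qquad
  P_{k,\alpha}(x)=\min_{z\in\R^n}
  \left\{\Phi_{k,\alpha}(z)+\eta_k\norm{x-z}_1\right\}.
\]
Both functions are even, convex and $\cG$-invariant, and
$0\leq P_{k,\alpha}\leq\Phi_{k,\alpha}$. The gradient
\[
  \nabla\Phi_{k,\alpha}(x)=M_kA_\alpha^\top\Lambda_{r_k}(A_\alpha x)
\]
is $M_k$-Lipschitz. The Legendre transform of $P_{k,\alpha}$ is that of
$\Phi_{k,\alpha}$ restricted to $\eta_kB_\infty^n$, so it is
$M_k^{-1}$-strongly convex. Therefore $\nabla P_{k,\alpha}$ is also
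$M_k$-Lipschitz, and $\norm{\nabla P_{k,\alpha}}_\infty\leq\eta_k$. Set
\[
  V=V_0+\sum_{k=1}^\ell\left(P_{k,0}+P_{k,1}\right),
\]
so that $\norm{\nabla V}_\infty\leq1+2\sum_k\eta_k\leq2$. Let $X$ have
density proportional to $e^{-V}$, and let
\[
  \pi(s)=\max_{a\in\cB_0\cup\cB_1}\Prob\left(|\ip Xa|>s\right).
\]

\begin{lemma}\label{lem_boot}
If $b$ is a sufficiently large universal constant, the following holds for
every $t\in[0,1]$. If $\pi(r_k-\eta_k)\leq2\delta_k$ for all $k\leq\ell$,
then $\pi(r_k-\eta_k)\leq\delta_k$ for all $k\leq\ell+1$.
\end{lemma}

\begin{proof}
The conclusion for $k=1$ follows from Lemma~\ref{lem_odd}(a) and
Chebyshev's inequality. We shall use repeatedly the following consequence
of transitivity. If $\Psi$ is $\cG$-invariant, the law of
$|\ip{\nabla\Psi(X)}{a}|$ is the same for all vectors $a$ in any one of our
bases. Thus bounds on averages over a basis hold for each of its vectors.

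\smallskip\noindent\emph{Step 1: the gradient of a penalty is small in the
other bases.} Fix $k\leq\ell$ and $\alpha$. In Steps 1 and 2 we omit these
indices from $\Phi$, $P$ and $A$. Let $\nu(x)$ be the proportion of indices
$i$ with $|(Ax)_i|>r_k$. It is bounded by
\[
  \chi(x)=\frac1n\sum_{i=1}^n
  \min\left\{1,\ b_k\left(|(Ax)_i|-r_k+\eta_k\right)_+\right\}.
\]
This function is $(b_k/\sqrt n)$-Lipschitz, and $\E\chi(X)\leq2\delta_k$ by
assumption. Lemma~\ref{lem_odd}(b) and $b_k^{17}\leq n^{1/3}$ give
\[
  \norm{\nu(X)}_{L^q}\leq2\delta_k+Cb_k\sqrt{\frac{\log n}n}
  \leq C\delta_k.
\]
Let $B$ be either $\Id$ or $A_{1-\alpha}$. The odd map $F=B\nabla\Phi$ has
Jacobian $M_k(BA^\top)DA$, where $D=D(x)$ is a diagonal matrix of zeros and
ones with trace $n\nu(x)$. Both $BA^\top$ and $A$ are orthogonal with
entries $\pm n^{-1/2}$. Hence every row and every column of the Jacobian
has norm $M_k\sqrt{\nu(x)}$. Lemma~\ref{lem_odd}(c) yields
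\begin{equation}\label{eq_small}
  \norm{\ip{\nabla\Phi(X)}{a}}_{L^q}\leq CM_k\sqrt{\delta_k}=Cb_k^{-4}
  \qquad(a\in\cB\cup\cB_{1-\alpha}).
\end{equation}

\smallskip\noindent\emph{Step 2: the regularization has a negligible
effect.} Put $\psi=\Phi-P\geq0$, and let $z$ attain the minimum defining
$P(x)$. By convexity,
\[
  \psi(x)\leq\ip{\nabla\Phi(x)}{x-z}-\eta_k\norm{x-z}_1
  \leq\left|\Lambda_{\eta_k}(\nabla\Phi(x))\right|\,|x-z|.
\]
Since $\Phi(z)\leq\Phi(x)$, we have $|z|\leq r_k\sqrt n+|x|$. Also,
by~\eqref{eq_small} with $a\in\cB$,
\[
  \E\left|\Lambda_{\eta_k}(\nabla\Phi(X))\right|^2
  \leq Cn\,\eta_k^{2-q}b_k^{-4q}\leq Cn\,b_k^{-300}.
\]
The Cauchy-Schwarz inequality and $r_k\leq3b_k^{16}$ now give
$\E\psi(X)\leq Cn\,b_k^{-134}$. As $P$ is convex and $\nabla\Phi$ is
$M_k$-Lipschitz,
\[
  0\leq\psi(x+h)\leq\psi(x)+\ip{\nabla\psi(x)}h+\frac{M_k}2|h|^2
\]
for every $h$. Thus $|\nabla\psi|^2\leq2M_k\psi$, and
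\begin{equation}\label{eq_error}
  \norm{\ip{\nabla\psi(X)}{a}}_{L^2}\leq Cb_k^{-65}
  \qquad(a\in\cB_0\cup\cB_1).
\end{equation}

\smallskip\noindent\emph{Step 3: each penalty improves the tail.} Fix
$k\leq\ell$, $\alpha$ and $a\in\cB_\alpha$, and let $Y=\ip Xa$. Replacing
$P_{l,\beta}$ by $\Phi_{l,\beta}$ for $l\geq k$, we can write
\[
  \ip{\nabla V(X)}a=\sum_{l=k}^\ell M_l\Lambda_{r_l}(Y)+\xi+\xi'.
\]
Here $\xi'$ is the error made in the replacement, so
$\norm{\xi'}_{L^2}\leq Cb_k^{-65}$ by~\eqref{eq_error}, and
\[
  \xi=\Big\langle\nabla\Big(V_0+\sum_{l<k}(P_{l,0}+P_{l,1})\Big)(X),
  a\Big\rangle
  +\sum_{l=k}^\ell\ip{\nabla\Phi_{l,1-\alpha}(X)}a.
\]
The first term is a coordinate of an odd map whose Lipschitz constant is at
most $1+2\sum_{l<k}M_l\leq Cb_k^2$. Lemma~\ref{lem_odd}(c) bounds this
term, and \eqref{eq_small} bounds the second. We obtain
$\norm\xi_{L^q}\leq Cb_k^2$, and consequently
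\[
  \E\,\xi^2\mathbf 1_{\{|\xi|>b_k^3/2\}}
  \leq Cb_k^{2q}b_k^{3(2-q)}=Cb_k^{-94}.
\]

Let $m(s)=\E(|Y|-s)_+$. For $s\geq r_k+\eta_k$, all the products
$\Lambda_s(Y)\Lambda_{r_l}(Y)$ are nonnegative, and
$M_k\Lambda_s(Y)\Lambda_{r_k}(Y)\geq b_k^3|\Lambda_s(Y)|$. Integrating by
parts, and using $\E Y^2\leq C$ for the error terms, we get
\[
  -m'(s)=\Prob(|Y|>s)
  =\E\left[\Lambda_s(Y)\ip{\nabla V(X)}a\right]
  \geq\frac{b_k^3}2\,m(s)-Cb_k^{-47}.
\]
Gr\"onwall's lemma on the interval $[r_k+\eta_k,r_k+2\eta_k]$ gives
\[
  m(r_k+2\eta_k)\leq Ce^{-b_k^2/2}+Cb_k^{-50}\leq Cb_k^{-50}.
\]
By Markov's inequality, if $b$ is large enough,
\[
  \Prob(|Y|>r_k+3\eta_k)\leq Cb_k^{-49}\leq b_k^{-32}=\delta_{k+1}.
\]
Since $r_k+3\eta_k\leq r_{k+1}-\eta_{k+1}$, this is the conclusion for
$k+1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_key}]
Consider the set of $t\in[0,1]$ for which $\pi(r_k-\eta_k)\leq\delta_k$ for
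all $k\leq\ell+1$. These finitely many probabilities depend continuously on
$t$, by dominated convergence. Hence the set is closed, and by
Lemma~\ref{lem_boot} it is relatively open. For large $b$ it contains
$t=1$, by Lemma~\ref{lem_odd}(a) and Chebyshev's inequality. It therefore
contains $t=0$, and for this value
\[
  \pi(b^{16}+1)\leq\delta_{\ell+1}\leq n^{-1/4}.
\]
For each $a$, the function $s\mapsto\Prob(|\ip Xa|>s)$ is log-concave on
$[0,\infty)$ and equals one at zero. Thus $\pi(12(b^{16}+1))\leq n^{-3}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_body}}

We return to the original coordinates. Let $X$ be the sum of two
independent vectors given by Proposition~\ref{prop_key}, one for $\cB_2$
and one for $\cB_3$. Its density $f$ is even, log-concave and
$\cG$-invariant. Convolution preserves the inequality
\begin{equation}\label{eq_shift}
  f(x+tu)\geq e^{-2|t|}f(x),
\end{equation}
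which therefore holds for all $u\in\cB_2\cup\cB_3$. For a universal
$R\geq1$, a union bound gives
\begin{equation}\label{eq_incube}
  \Prob\Big(\max_{a\in\cB_\alpha}|\ip Xa|>R\Big)\leq2n^{-2}
  \qquad(\alpha=0,1).
\end{equation}

Let $\Omega=2RB_\infty^n$, and let $Z$ be $X$ conditioned to lie in
$\Omega$. For $x\in\Omega$ we have
$\sum_{u\in\cB_2}|\ip xu|\leq\sqrt n|x|\leq2Rn$, so
\begin{equation}\label{eq_flat}
  e^{-4Rn}f(0)\leq f(x)\leq f(0).
\end{equation}
By Ball's theorem~\cite{Ball}, which applies to any even log-concave
density, the formula
\[
  \norm{x}_L^{-n}=\frac n{f(0)}\int_0^\infty
  r^{n-1}(f\mathbf 1_\Omega)(rx)\dd r
\]
defines a norm. Its unit ball $L$ is $\cG$-invariant, and
$e^{-4R}\Omega\subset L\subset\Omega$ by~\eqref{eq_flat}. In polar
coordinates one sees that $X_L/|X_L|$ and $Z/|Z|$ have the same law. We may
therefore write
\begin{equation}\label{eq_radial}
  X_L=\zeta Z,\qquad \zeta=\frac{\omega^{1/n}}{\norm Z_L},\qquad
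  e^{-4R}\omega\leq\zeta\leq\frac{2R}{\norm Z_\infty},
\end{equation}
where $\omega$ is uniform on $[0,1]$ and independent of $Z$. We check
(i)--(iii) for $L$.

Integrating \eqref{eq_flat} over $\Omega$ gives $f(0)\leq C^n$. Hence
$\Prob(\norm X_\infty\leq c)\leq e^{-n}\leq n^{-2}$ for a small enough $c$.
Together with \eqref{eq_incube} and \eqref{eq_radial}, this proves (i).

Let $u\in\cB_2\cup\cB_3$ and $0\leq t\leq\sqrt n$. Since
$\norm{tu}_\infty\leq1$, translation by $tu$ maps the set
$\{x\in RB_\infty^n:\ip xu\geq0\}$ into $\{x\in\Omega:\ip xu\geq t\}$. By
\eqref{eq_shift} and \eqref{eq_incube},
$\Prob(\ip Zu\geq t)\geq e^{-2t}/4$. Now (ii) follows
from~\eqref{eq_radial}.

For (iii) we use a packing argument familiar from differential
privacy~\cite{HT}. Let $\mu=\E\norm Z$, and assume that
$\Delta=\min_{u\neq u'\in I}\norm{u-u'}$ is positive. The set
$B=\{x:\norm x\leq4\mu\}$ satisfies
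$\Prob(X\in B)\geq\frac34\Prob(X\in\Omega)\geq\frac12$. If $t>8\mu/\Delta$,
the sets $B+tu$, $u\in I$, are disjoint, and each has probability at least
$e^{-2t}/2$ by~\eqref{eq_shift}. It follows that
$16\mu\geq\Delta\log(|I|/2)$. Since $\E\norm{X_L}\geq c\mu$
by~\eqref{eq_radial}, we obtain (iii).

Finally, $\Cov(X_L)=\kappa^2\Id$ by invariance, and $c\leq\kappa\leq C$ by
(i) and (ii). The body $K=L/\kappa$ has all the required properties. \qed

\subsection{Proof of Theorem~\ref{thm_main}}

We need two lemmas on matrices. Both express the fact that vectors from two
unbiased bases cannot all be sparse in one coordinate system. In both, $n$
is sufficiently large and $0.99n\leq N\leq n$.

\begin{lemma}\label{lem_signs}
Let $H$ be an $N\times N$ orthogonal matrix with entries bounded in modulus
by $n^{-1/4}$. Let $T$ be an $N\times n$ matrix such that
\[
  \norm T_\op\leq2,\qquad \E\norm{T\eps}_\infty\leq C_0,\qquad
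  \E\norm{HT\eps}_\infty\leq C_0.
\]
Then $\norm T_\HS^2\leq C_1n/\log n$. The constant $C_1$ and the lower bound
required on $n$ depend only on $C_0$.
\end{lemma}

\begin{proof}
Let $\tau=n^{-1/10}$. Write $T=S+F$, where $F$ keeps the entries of modulus
at most $\tau$ and $S$ keeps the others. Every column of $S$ has
$\ell_1$-norm at most $4/\tau$.

The function $h(x)=|\Lambda_{2C_0}(Tx)|$ is convex and $2$-Lipschitz, so
$\Var h(\eps)\leq8$ by the Efron-Stein inequality. Since $h(\eps)$ vanishes
with probability at least $1/2$, we have
$\E h(\eps)^2\leq2\Var h(\eps)\leq16$. With $s=2C_0+1$, and with $T_i$
denoting the rows of $T$, this gives
\[
  \sum_{i=1}^N\Prob\left(\ip{T_i}\eps\geq s\right)\leq16.
\]
Suppose that $|F_i|\geq5s/\sqrt{\log n}$. By the Berry-Esseen theorem,
\[
  \Prob\left(\ip{F_i}\eps\geq s\right)
  \geq\Prob\left(G_1\geq\tfrac15\sqrt{\log n}\right)-\tau\sqrt{\log n}
  \geq2n^{-1/20}.
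\]
The variable $\ip{S_i}\eps$ is symmetric and independent of
$\ip{F_i}\eps$, so $\Prob(\ip{T_i}\eps\geq s)\geq n^{-1/20}$. There are thus
at most $16n^{1/20}$ such rows, each of norm at most $2$. Hence
$\norm F_\HS^2\leq Cn/\log n$.

Decompose $HT=S'+F'$ in the same way. In the Hilbert-Schmidt inner product,
\[
  \norm T_\HS^2=\ip{S'}{HS}+\ip{S'}{HF}+\ip{F'}{HT}.
\]
Computed column by column, the first term is at most
$n\cdot n^{-1/4}(4/\tau)^2=16n^{19/20}$. The other two add up to at most
$\norm T_\HS(\norm F_\HS+\norm{F'}_\HS)$. The lemma follows.
\end{proof}

\begin{lemma}\label{lem_exp}
Let $U_2,U_3$ be $N\times N$ orthogonal matrices such that the entries of
$U_2^\top U_3$ are bounded in modulus by $n^{-1/4}$, and let
$U=(U_2\ U_3)$. Let $T$ be an $N\times n$ matrix with $\norm T_\HS^2\leq n$.
There are a set $I$ of at least $n/100$ columns of $U$ and unit vectors
$(\theta_u)_{u\in I}$ such that
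\[
  \ip{\theta_u}u\geq\frac1{10},\qquad |T^\top\theta_u|\leq10,\qquad
  \norm{T^\top\theta_u}_\infty\leq\frac C{\sqrt{\log n}}.
\]
\end{lemma}

\begin{proof}
Put $\delta=1/10$, and define $\rho>0$ by $32\rho^2=\delta^6\log n$. Let
$\Pi$ be the orthogonal projection onto the span of the eigenvectors of
$TT^\top$ with eigenvalue at most $\delta^{-2}$. Its kernel has dimension at
most $\delta^2n$, and $T_1=\Pi T$ has operator norm at most $1/\delta$. Let
$I$ be the set of columns $u$ such that
\[
  \Pi u\notin\rho\,T_1B_1^n+\delta\,\Pi B_2^N.
\]
For $u\in I$, separation gives a unit vector $\theta_u$ in the range of
$\Pi$ with $\ip{\theta_u}u>\rho\norm{T^\top\theta_u}_\infty+\delta$. This
vector satisfies the three inequalities. It remains to rule out
$|I|<\delta^2n$.

Assume that $|I|<\delta^2n$. For $u\notin I$ choose $s_u\in\rho B_1^n$ with
$|\Pi u-T_1s_u|\leq\delta$, and put $s_u=0$ for $u\in I$. Let $S$ be the
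$n\times2N$ matrix with these columns. Since $UU^\top=2\Id$,
\[
  \norm{U-T_1S}_\HS^2\leq2\delta^2n+2N\delta^2+|I|\leq5\delta^2n.
\]
At most $\delta^2n$ rows of $S$ have $\ell_1$-norm greater than
$2\rho/\delta^2$. Replace them by zero to obtain $S_0$. Let $\Pi'$ be the
orthogonal projection whose kernel is the range of $T_1(S-S_0)$, and put
$T_2=\Pi'T_1$. Then $U-T_2S_0=(\Id-\Pi')U+\Pi'(U-T_1S)$, so
\[
  \norm{U-T_2S_0}_\HS^2\leq7\delta^2n.
\]

Consider $Q=\exp(-\delta^{-4}S_0^\top S_0)$, which is a substitute for the
projection onto the kernel of $S_0$. We have $\norm Q_\op\leq1$, and
$\norm{S_0Q}_\HS^2\leq\delta^4n$ by the singular value decomposition.
Therefore
\begin{equation}\label{eq_UQ}
  \norm{UQ}_\HS\leq\delta^{-1}\norm{S_0Q}_\HS+\sqrt7\,\delta\sqrt n
  <\tfrac12\sqrt n.
\end{equation}
On the other hand, $\Tr Q^2\geq\dim\ker S_0\geq2N-n\geq0.98n$. The bounds on
the rows and columns of $S_0$ give
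$\norm{S_0^\top S_0}_{\ell_1\to\ell_1}\leq2\rho^2/\delta^2$, whence
\[
  \norm{Q^2}_{\ell_1\to\ell_1}\leq\exp(4\rho^2\delta^{-6})=n^{1/8}.
\]
The entries of $U^\top U-\Id$ are bounded by $n^{-1/4}$. It follows that
\[
  \norm{UQ}_\HS^2=\Tr(U^\top UQ^2)
  \geq0.98n-n^{-1/4}\cdot2n\cdot n^{1/8}.
\]
For large $n$ this contradicts~\eqref{eq_UQ}.
\end{proof}

We now prove Theorem~\ref{thm_main}. Testing \eqref{eq_sandwich} on the
seminorms $|\ip\cdot\theta|$ and using Khintchine's inequality, we see that
for any isotropic $K$,
\[
  \tfrac12|T^\top\theta|\leq\E|\ip{X_K}\theta|
  \leq\min\{|\theta|,\lambda|T^\top\theta|\}.
\]
Thus $\norm T_\op\leq2$ and $\lambda\geq1/2$. For bounded $n$ we may
therefore take the isotropic cube.

For large $n$, choose a power of four $n_0$ with
$\sqrt n\leq n_0<4\sqrt n$, and let $K_0\subset\R^{n_0}$ be the body of
Theorem~\ref{thm_body}. Put $k=\lfloor n/n_0\rfloor$, $N=kn_0$ and
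\[
  K=K_0^{\,k}\times\sqrt3\,B_\infty^{n-N}.
\]
This body is isotropic and lies between $cB_\infty^n$ and $CB_\infty^n$.
Suppose that \eqref{eq_sandwich} holds. Let $X$ consist of the first $N$
coordinates of $X_K$, and keep only the first $N$ rows of $T$. Then
$T\eps\dom X\dom\lambda T\cE$ in $\R^N$.

Let $H,U_2,U_3$ be block diagonal, with $k$ identical blocks. The rows of a
block of $H$ form $\cB_1$, and the columns of a block of $U_j$ form
$\cB_j$. The entries of $H$ and of $U_2^\top U_3$ are bounded by
$n_0^{-1/2}\leq n^{-1/4}$. By Theorem~\ref{thm_body}(i), and since
$k\leq n_0$,
\[
  \E\norm X_\infty\leq C,\qquad
  \E\norm{HX}_\infty\leq C+4kn_0^{-2}\cdot C\sqrt{n_0}\leq C_0.
\]
As $T\eps\dom X$, Lemma~\ref{lem_signs} gives
$\norm T_\HS^2\leq C_1n/\log n$. Apply Lemma~\ref{lem_exp} to
$\sqrt{(\log n)/C_1}\,T$, and define the seminorm
\[
  \norm x=\max_{u\in I}|\ip x{\theta_u}|.
\]
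For each $u\in I$ we have $|T^\top\theta_u|\lesssim1/\sqrt{\log n}$ and
$\norm{T^\top\theta_u}_\infty\lesssim1/\log n$. Bernstein's inequality and a
union bound over $I$ give
\[
  \E\norm{T\cE}\lesssim\sqrt{\log n}\,\max_{u\in I}|T^\top\theta_u|
  +\log n\,\max_{u\in I}\norm{T^\top\theta_u}_\infty\lesssim1.
\]

We claim that $\E\norm X\gtrsim\log n$. Fix $u\in I$. The sum of
$\ip{\theta_u}{u'}^2$ over all columns $u'$ of $U$ equals $2$, so at most
$800$ columns satisfy $\ip{\theta_u}{u'}\geq1/20$. All other columns satisfy
$\norm{u-u'}\geq1/20$. One of the $k$ blocks contains at least $n_0/100$
elements of $I$. Among them we can greedily choose $cn_0$ elements at mutual
distances at least $1/20$. By Jensen's inequality, $\E\norm X$ does not
increase when the other blocks of $X$ are set to zero.
Theorem~\ref{thm_body}(iii) now gives
$\E\norm X\gtrsim\log n_0\gtrsim\log n$, as claimed.

Since $\E\norm X\leq\lambda\E\norm{T\cE}$, we conclude that
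$\lambda\gtrsim\log n$. \qed

\subsection{Application to centroid bodies}

\begin{proof}[Proof of Corollary~\ref{cor_centroid}]
Only the lower bound needs a proof, and we may assume that $n\geq16$. Let
$n_0$ be the power of four in $(n/4,n]$, and let $K$ be the product of the
body of Theorem~\ref{thm_body} in $\R^{n_0}$ with a cube. Write $h$ for the
support function of $Z_p(K)$. By part (i), $h\leq C$ on $\cB_0$. By part
(ii) with $t=c\min\{p,\sqrt{n_0}\}$, we have $h\gtrsim\min\{p,\sqrt n\}$ on
$\cB_2$. Suppose that $|S\theta|\leq h(\theta)\leq D|S\theta|$ for some
matrix $S$ and all $\theta$. Since $\cB_0$ and $\cB_2$ are orthonormal bases
of the same subspace,
\[
  c\,n_0\min\{p^2,n\}\leq D^2\sum_{u\in\cB_2}|Su|^2
  =D^2\sum_{a\in\cB_0}|Sa|^2\leq Cn_0D^2.
\]
Hence $D\gtrsim\min\{p,\sqrt n\}$.
\end{proof}

\subsection{Product measures and unconditional bodies}

We finish with the two parts of Proposition~\ref{prop_classical}.

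\paragraph{Independent coordinates.}
Write $X_i=\eps_i\varphi_i(E_i)$, where the $E_i$ are standard exponential
variables and all $\eps_i,E_i$ are independent. By log-concavity,
$\varphi_i$ is concave and increasing, with $\varphi_i(0)=0$. After a
diagonal scaling, $\varphi_i(1)=1$. Let $p=1+\log n$ and
$a_i=\varphi_i(p)\in[1,p]$. For $1\leq s\leq p$ we have
\[
  \max\{1,a_is/p\}\leq\varphi_i(s)\leq\min\{s,a_i\},
\]
and for $s\geq p$ we have $a_i\leq\varphi_i(s)\leq a_is/p\leq a_i+s-p$. Put
$w(s)=1+(s-p)_+$. Taking geometric means on $[1,p]$, we obtain for all
$s\geq0$
\[
  \sqrt{a_is/p}\leq\varphi_i(s)+w(s),\qquad
  \varphi_i(s)\leq\sqrt{a_is}+w(s).
\]
Let $Y_i=\eps_i\sqrt{a_iE_i}$ and $Z_i=\eps_iw(E_i)$. For any norm, the
contraction principle gives
\[
  p^{-1/2}\,\E\norm Y\leq\E\norm X+\E\norm Z,\qquad
  \E\norm X\leq\E\norm Y+\E\norm Z.
\]
Moreover, by the triangle inequality and Jensen's inequality,
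\[
  \E\norm Z\leq\E\norm\eps+e^{-p}\sum_i\norm{e_i}\leq2\E\norm\eps
  \lesssim\min\{\E\norm X,\E\norm Y\}.
\]
Thus $d(X,Y)\lesssim\sqrt p$. The variable $\sqrt{2E_i}$ has the law of
$(g^2+g'^2)^{1/2}$ for independent standard Gaussians $g,g'$, which lies
between $|g|$ and $|g|+|g'|$. Another use of the contraction principle
gives $d(Y,G)\lesssim1$, proving (a).

This also covers the product of a cube and a cross-polytope. Indeed, a
uniform point of the cross-polytope and the vector $\cE$ are both multiples
of $\cE/\norm\cE_1$ by independent positive factors.

\paragraph{Unconditional bodies.}
We may assume that $X=X_K$ is isotropic and unconditional. Let $h$ be the
support function of $Z_p(K)$, and put $a_i=h(e_i)\in[1,Cp]$. Unconditionality
gives $h(\theta)\geq\max_ia_i|\theta_i|$. By Jensen's inequality and
Hitczenko's estimate for Rademacher sums~\cite{Hitczenko},
\[
  h(\theta)\gtrsim\norm{\ip\eps\theta}_{L^p}\gtrsim
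  \sum_{i\leq p}\theta_i^*+\sqrt p\,\Big(\sum_{i>p}(\theta_i^*)^2\Big)^{1/2},
\]
where $\theta^*$ is the decreasing rearrangement of $(|\theta_i|)$. Treating
the $\lfloor p\rfloor$ largest coordinates separately, we get
$\sum_ia_i\theta_i^2\lesssim h(\theta)^2$.

In the other direction, the estimates of Bobkov and Nazarov~\cite{BN} give
$h(\theta)\lesssim\sqrt p\,|\theta|+p\norm\theta_\infty$, that is,
$Z_p(K)\subset C(\sqrt p\,B_2^n+pB_1^n)$. Every $x\in Z_p(K)$ also satisfies
$|x_i|\leq a_i$, so
\[
  \sum_i\frac{x_i^2}{a_i}\leq\sum_i\min\{x_i^2,|x_i|\}\lesssim p.
\]
The ellipsoid $D=\{x:\sum_ix_i^2/a_i\leq1\}$ therefore satisfies
$cD\subset Z_p(K)\subset C\sqrt p\,D$. This proves (b).

\appendix
\section{Odd functions of perturbed Gaussian mixtures}\label{sec_app}

We prove Lemma~\ref{lem_odd}. The idea of conditioning on the scales of a
Gaussian mixture in order to bound odd functions is due to Barthe and
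Klartag~\cite{BartheKlartag}. We need it for higher moments and for
vector-valued maps.

Recall that if a measure satisfies the Poincar\'e inequality
$\Var f\leq C_P\E|\nabla f|^2$, then
\begin{equation}\label{eq_Lq}
  \norm{f-\E f}_{L^r}\leq Cr\sqrt{C_P}\,\norm{\,|\nabla f|\,}_{L^r}
  \qquad(r\geq2).
\end{equation}
This follows by applying the inequality to
$\operatorname{sgn}(f-m)|f-m|^{r/2}$, where $m$ is a median of $f$.

Let $w(s)=\exp(-(s^2+s^{-2})/2)$. The classical identity
\[
  e^{-\sqrt{1+t^2}}=\sqrt{\frac2\pi}\int_0^\infty
  e^{-t^2/(2s^2)}w(s)\dd s
\]
shows that $X$ is the first component of a pair $(X,\sigma)$ on
$\R^n\times(0,\infty)^n$ with density proportional to
\[
  e^{-W(x)}\prod_{j=1}^ne^{-x_j^2/(2\sigma_j^2)}w(\sigma_j).
\]
The density of $\sigma$ is proportional to
$\Xi(\sigma)\prod_j\sigma_jw(\sigma_j)$, where
\[
  \Xi(\sigma)=\E\exp\left(-W(\sigma_1G_1,\ldots,\sigma_nG_n)\right).
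\]
If we integrate out all the Gaussian variables except $G_j$, we obtain a
function of $\sigma_jG_j$ which is even and, by Pr\'ekopa's theorem,
log-concave. Hence $\Xi$ is nonincreasing in each variable. The density of
$\sigma_j$ is thus $sw(s)$ times a nonincreasing function, and Chebyshev's
association inequality gives
\begin{equation}\label{eq_sigma}
  \E\sigma_j^{2q}\leq
  \frac{\int_0^\infty s^{2q+1}w(s)\dd s}{\int_0^\infty sw(s)\dd s}=C.
\end{equation}

Conditionally on $\sigma$, the vector $(X_j/\sigma_j)_j$ has an even density
which is log-concave relative to the standard Gaussian measure. By the
Brascamp-Lieb inequality its Poincar\'e constant is at most one. An odd
Lipschitz function $f$ has conditional mean zero, so \eqref{eq_Lq} yields
\begin{equation}\label{eq_oddP}
  \E|f(X)|^r\leq C\,\E\Big(\sum_{j=1}^n\sigma_j^2\,
  (\partial_jf(X))^2\Big)^{r/2}\qquad(r=2\text{ or }r=q).
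\end{equation}

Part (a) follows from \eqref{eq_sigma} and \eqref{eq_oddP}, with $r=2$ and
$f$ linear. Klartag~\cite{Klartag} proved that every log-concave vector in
$\R^n$ satisfies $C_P\leq C\log n\,\norm{\Cov(X)}_\op$. Together with (a)
and~\eqref{eq_Lq}, this gives (b). (The logarithm can now be
removed~\cite{BKL}, but we do not need this.)

For (c), let $B=DF(X)$. H\"older's inequality, the bound on the rows of $B$
and then the bound on its columns give
\[
  \sum_i\Big(\sum_j\sigma_j^2B_{ij}^2\Big)^{q/2}
  \leq g(X)^{q-2}\sum_{i,j}\sigma_j^qB_{ij}^2
  \leq g(X)^q\sum_j\sigma_j^q.
\]
Apply \eqref{eq_oddP} to each $F_i$ and sum over $i$. The Cauchy-Schwarz
inequality and \eqref{eq_sigma} complete the proof. \qed

\begin{thebibliography}{99}

\bibitem{Ball}
K.~Ball,
\emph{Logarithmically concave functions and sections of convex sets in
$\R^n$},
Studia Math. \textbf{88} (1988), 69-84.

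\bibitem{BLPS}
W.~Banaszczyk, A.~E.~Litvak, A.~Pajor, and S.~J.~Szarek,
\emph{The flatness theorem for nonsymmetric convex bodies via the local
theory of Banach spaces},
Math. Oper. Res. \textbf{24} (1999), 728-750.

\bibitem{BartheKlartag}
F.~Barthe and B.~Klartag,
\emph{Spectral gaps, symmetries and log-concave perturbations},
Bull. Hellenic Math. Soc. \textbf{64} (2020), 1-31.

\bibitem{Bizeul}
P.~Bizeul,
\emph{Optimal $MM^*$ bounds for convex bodies},
arXiv:2607.29458, 2026.

\bibitem{BK}
P.~Bizeul and B.~Klartag,
\emph{Distances between non-symmetric convex bodies: optimal bounds up to
polylog},
arXiv:2510.20511, 2025.

\bibitem{BKL}
P.~Bizeul, B.~Klartag, and J.~Lehec,
\emph{Presenting a proof of the Kannan-Lov\'asz-Simonovits conjecture},
arXiv:2610.05474, 2026.

\bibitem{BN}
S.~G.~Bobkov and F.~L.~Nazarov,
\emph{On convex bodies and log-concave probability measures with
unconditional basis},
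in Geometric Aspects of Functional Analysis, Lecture Notes in Math.
\textbf{1807}, Springer, 2003, 53-69.

\bibitem{Brazitikos}
S.~Brazitikos,
\emph{A quantitative reverse Harg\'e inequality and applications in convex
geometry},
arXiv:2612.43060, 2026.

\bibitem{CCKS}
A.~R.~Calderbank, P.~J.~Cameron, W.~M.~Kantor, and J.~J.~Seidel,
\emph{$\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal
Euclidean line-sets},
Proc. London Math. Soc. \textbf{75} (1997), 436-480.

\bibitem{CK}
Y.~Chen and B.~Klartag,
\emph{Digesting the proof of the sharp thin-shell inequality},
arXiv:2607.23307, 2026.

\bibitem{EL}
R.~Eldan and J.~Lehec,
\emph{Bounding the norm of a log-concave vector via thin-shell estimates},
in Geometric Aspects of Functional Analysis, Lecture Notes in Math.
\textbf{2116}, Springer, 2014, 107-122.

\bibitem{HT}
M.~Hardt and K.~Talwar,
\emph{On the geometry of differential privacy},
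Proc. 42nd ACM Symposium on Theory of Computing, 2010, 705-714.

\bibitem{Hitczenko}
P.~Hitczenko,
\emph{Domination inequality for martingale transforms of a Rademacher
sequence},
Israel J. Math. \textbf{84} (1993), 161-178.

\bibitem{Klartag}
B.~Klartag,
\emph{Logarithmic bounds for isoperimetry and slices of convex sets},
Ars Inven. Anal. (2023), Paper No.~4.

\bibitem{Latala}
R.~Lata\l a,
\emph{On weak tail domination of random vectors},
Bull. Pol. Acad. Sci. Math. \textbf{57} (2009), 75-80.

\bibitem{LKK}
K.~de Leeuw, J.-P.~Kahane, and Y.~Katznelson,
\emph{Sur les coefficients de Fourier des fonctions continues},
C. R. Acad. Sci. Paris S\'er. A-B \textbf{285} (1977), A1001-A1003.

\bibitem{Letwin}
B.~Letwin,
\emph{The KLS constant is $O(\log^{1/4}n)$},
arXiv:2607.24164, 2026.

\end{thebibliography}
\end{document}
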